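\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of the Elimination of All Bad Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Kawaguchi and Kaelbling
that one regularized exponential neuron per output removes every suboptimal
local minimum of a neural network. The proof covers every architecture, output
dimension, finite dataset, and differentiable convex loss. It takes about half a
page, uses only basic calculus, and relies on no result from the literature. The
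power series, tensors, interpolation, and rank arguments of the earlier proofs
are replaced by one differentiation formula for the exponential function. The
same argument gives the companion theorem for realizable datasets and an exact
description of the local minima.
\end{abstract}

\section{Introduction}

Training a neural network is a non-convex problem, and a local search may end at
a point that is far from optimal. Many theorems that exclude such points apply
only to special networks, such as linear ones \citep{kawaguchi2016,laurent2018}
or very wide ones \citep{nguyen2017}.

Another approach leaves the network arbitrary and changes the objective
slightly. \citet{liang2018} attached an exponential neuron to a binary
classifier, penalized its outgoing weight, and showed that every local minimum
is then global. \citet{kk2020} extended this to vector outputs and all
differentiable convex losses, and gave two proofs. One goes through their theory
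of the perturbable gradient basis (PGB). The other combines a power series, an
induction, a theorem on symmetric tensors, and multivariate polynomial
interpolation.

In this paper, we prove their theorem in full without these tools. A rescaling
shows that the added neurons are switched off at a local minimum. Their incoming
weights can then move at no cost, so the first-order condition becomes an
identity in those weights, with one exponential term for each distinct input.
Differentiating this identity deletes all terms but one. Hence the gradient of
the loss vanishes at each input separately, and convexity finishes the proof.
The whole argument is in Sections~\ref{sec:condition}
and~\ref{sec:application}. Section~\ref{sec:related} credits its ingredients and
compares it with the earlier proofs.

\section{Elimination of local minima}\label{sec:results}

This section recalls the setting of \citet{kk2020} and states their Theorems~1
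and~2, under the same numbers.

\subsection{Problem description}

The data are $m$ pairs $(x_i,y_i)$ with $x_i\in\RR^{d_x}$. An input may occur
several times, with different targets. The network is any map
$(x,\theta)\mapsto f(x;\theta)\in\RR^{d_y}$; it need not even be continuous. For
a real-valued loss $\ell$, the training objective is
\[
L(\theta)=\frac1m\sum_{i=1}^m\ell(f(x_i;\theta),y_i).
\]
The added neurons have parameters $a,b\in\RR^{d_y}$ and
$W=[w_1\ \cdots\ w_{d_y}]\in\RR^{d_x\times d_y}$, and outputs
\[
g(x;a,b,W)_k=a_k\exp(w_k\T x+b_k),\qquad k=1,\dots,d_y.
\]
The modified network is $\tilde f=f+g$. For a fixed $\lambda>0$, the modified
objective is
\[
\tilde L(\theta,a,b,W)
=\frac1m\sum_{i=1}^m\ell\bigl(f(x_i;\theta)+g(x_i;a,b,W),y_i\bigr)
+\lambda\|a\|_2^2 .
\]
We write $\tilde L|_\theta$ for $\tilde L$ as a function of $(a,b,W)$ alone.

Let $X=\{x_1,\dots,x_m\}$ be the set of distinct inputs. For $x\in X$, let
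$L_x(q)=\frac1m\sum_{i:\,x_i=x}\ell(q,y_i)$ be the cost of predicting $q$ at
$x$. Then
\begin{equation}\label{eq:group}
L(\theta)=\sum_{x\in X}L_x(f(x;\theta)),\qquad
\tilde L|_\theta(a,b,W)
=\sum_{x\in X}L_x\bigl(f(x;\theta)+g(x;a,b,W)\bigr)+\lambda\|a\|_2^2 .
\end{equation}

\subsection{Result for arbitrary datasets}

\begin{assumption}[Convex loss]\label{as:convex}
Each function $\ell(\cdot,y_i)$ is differentiable and convex on $\RR^{d_y}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:convex}, every local minimum $(\theta,a,b,W)$ of
$\tilde L$ has these properties:
\begin{enumerate}
\item[(i)] $\theta$ minimizes $L$ globally;
\item[(ii)] $\tilde f(\cdot\,;\theta,a,b,W)=f(\cdot\,;\theta)$ on all of
$\RR^{d_x}$, and $\tilde L(\theta,a,b,W)=L(\theta)$.
\end{enumerate}
\end{theorem}

This is the main theorem. The original statement also takes the loss to be
nonnegative, which we do not need.

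\subsection{Result for realizable datasets}

Convexity can be weakened when the targets do not conflict.

\begin{assumption}[Stationary points of the loss]\label{as:stationary}
Each function $\ell(\cdot,y_i)$ is differentiable, and each of its stationary
points is a global minimum.
\end{assumption}

\begin{assumption}[Consistent targets]\label{as:labels}
The targets are a function of the inputs: $x_i=x_j$ implies $y_i=y_j$.
\end{assumption}

\begin{theorem}\label{thm:realizable}
Under Assumptions~\ref{as:stationary} and~\ref{as:labels}, every local minimum
$(\theta,a,b,W)$ of $\tilde L$ satisfies (i) and (ii) of Theorem~\ref{thm:main},
and also
\begin{enumerate}
\item[(iii)] $f(x_i;\theta)$ minimizes $\ell(\cdot,y_i)$ globally for every $i$.
\end{enumerate}
\end{theorem}

\section{Input-wise necessary condition of local minima}\label{sec:condition}

Both theorems follow at once from the next condition.

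\begin{theorem}\label{thm:condition}
Suppose that each $\ell(\cdot,y_i)$ is differentiable, and fix any $\theta$. If
$(a,b,W)$ is a local minimum of $\tilde L|_\theta$, then $a=0$ and
$\nabla L_x(f(x;\theta))=0$ for every $x\in X$.
\end{theorem}

\begin{proof}
\emph{Step 1: rescale.} Replacing every $(a_k,b_k)$ by $(e^{-t}a_k,b_k+t)$
leaves $g$ unchanged and multiplies the penalty $\lambda\|a\|_2^2$ by $e^{-2t}$.
If $a\ne0$, this lowers $\tilde L|_\theta$ for arbitrarily small $t>0$. Hence
$a=0$.

\emph{Step 2: move the incoming weights.} Take an open ball around $(0,b,W)$ on
which this point minimizes $\tilde L|_\theta$. Every point $(0,b,W')$ of the
ball has the same value $L(\theta)$, so it is a minimizer on the ball too, and
$\partial\tilde L|_\theta/\partial a_k=0$ there. Fix $k$, write $u$ for the
$k$th column of $W'$, and put $c_x=e^{b_k}\,\partial_kL_x(f(x;\theta))$.
By~\eqref{eq:group}, the vanishing of this derivative reads
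\begin{equation}\label{eq:identity}
\sum_{x\in X}c_x\,e^{u\T x}=0\qquad\text{for all $u$ near $w_k$.}
\end{equation}

\emph{Step 3: delete all terms but one.} For $z\in X$, the operator
$D_z=\sum_{j=1}^{d_x}(\partial/\partial u_j-z_j)^2$ satisfies
\begin{equation}\label{eq:delete}
D_z\,e^{u\T x}=\|x-z\|_2^2\;e^{u\T x}.
\end{equation}
Thus it deletes the term of~\eqref{eq:identity} indexed by $z$, and multiplies
each other term by a positive constant. Given $x\in X$, apply $D_z$
to~\eqref{eq:identity} once for each $z\in X\setminus\{x\}$. What remains is
\[
c_x\,e^{u\T x}\prod_{z\in X\setminus\{x\}}\|x-z\|_2^2=0 .
\]
So $c_x=0$, that is, $\partial_kL_x(f(x;\theta))=0$, for every $x$ and $k$.
\end{proof}

The coefficients $c_x$ do not depend on $u$, so Step~3 differentiates only
exponentials. The loss is differentiated once, in Step~2, and the network $f$ is
never differentiated.

\section{Application of the necessary condition to elimination of local minima}
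\label{sec:application}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The point $(a,b,W)$ is a local minimum of $\tilde L|_\theta$, so
Theorem~\ref{thm:condition} applies. From $a=0$ we get (ii). Each $L_x$ is
convex and has zero gradient at $f(x;\theta)$, so
$L_x(f(x;\theta))\le L_x(f(x;\theta'))$ for every $\theta'$. Summing over
$x\in X$ gives $L(\theta)\le L(\theta')$, which is (i).
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
Theorem~\ref{thm:condition} again gives $a=0$, hence (ii). By
Assumption~\ref{as:labels}, $L_{x_i}$ is a positive multiple of
$\ell(\cdot,y_i)$, so $f(x_i;\theta)$ is a stationary point of
$\ell(\cdot,y_i)$. Assumption~\ref{as:stationary} gives (iii), and averaging
over $i$ gives (i).
\end{proof}

\section{Failure mode of the elimination}

The theorems above do not say that $\tilde L$ has a local minimum. The necessary
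condition turns out to be sufficient as well, which settles when it does.

\begin{corollary}\label{cor:exact}
Under the assumptions of either Theorem~\ref{thm:main} or
Theorem~\ref{thm:realizable}, the following are equivalent:
\begin{enumerate}
\item[(a)] $(\theta,a,b,W)$ is a global minimum of $\tilde L$;
\item[(b)] $(\theta,a,b,W)$ is a local minimum of $\tilde L$;
\item[(c)] $(a,b,W)$ is a local minimum of $\tilde L|_\theta$;
\item[(d)] $a=0$, and $f(x;\theta)$ minimizes $L_x$ over $\RR^{d_y}$ for every
$x\in X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c). The proofs in
Section~\ref{sec:application} derive (d) from (c). Under (d), the value of
$\tilde L$ is $\sum_{x\in X}\min L_x$, which by~\eqref{eq:group} is a lower
bound for $\tilde L$ everywhere. This gives (a).
\end{proof}

In particular, $\tilde L|_\theta$ has no local minimum when $\theta$ is
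suboptimal for $L$. This is the failure mode found by
\citet[Theorem~4, first statement]{kk2020}. By (d), the same happens at a global
minimum of $L$ unless the network makes a best possible prediction at every
training input.

\section{Examples}

The first example shows that Theorem~\ref{thm:main} itself implies the fact
proved in Step~3, namely that distinct exponentials are linearly independent on
every open set. So Step~3 proves no more than the theorem requires. The second
example shows that the differentiability used in Step~2 cannot be dropped.

\begin{example}
Let $X\subset\RR^{d_x}$ consist of $m$ points, and suppose that
$\sum_{x\in X}c_xe^{u\T x}=0$ on a nonempty open set $U$. Take $d_y=1$, the
samples $(x,c_x)$, the squared loss, and $f(x;\theta)=\max(\theta,0)\,c_x$ for
$x\in X$. For $\theta<0$ and $u\in U$, the cross terms cancel:
\[
\tilde L(\theta,a,b,u)
=\frac1m\sum_{x\in X}\bigl(c_x^2+a^2e^{2u\T x+2b}\bigr)+\lambda a^2 .
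\]
So $(-1,0,0,u)$ is a local minimum. Theorem~\ref{thm:main} gives
$\frac1m\sum_xc_x^2=L(-1)\le L(1)=0$, and hence every $c_x$ is zero.
\end{example}

\begin{example}
Take the samples $(-1,0)$, $(0,1)$, $(1,0)$, the convex loss $|q-y|$, and
$f(x;\theta)=\max(\theta,0)(1-|x|)$. For $\theta<0$ and $s=ae^b$,
\[
3\tilde L(\theta,a,b,w)\ge|s|(e^{-w}+e^{w})+|s-1|\ge1,
\]
with equality when $a=0$. So $(-1,0,0,0)$ is a local minimum of $\tilde L$,
although $L(-1)=1/3$ and $L(1)=0$.
\end{example}

\section{Related work}\label{sec:related}

The construction is due to \citet{liang2018}, and Theorems~\ref{thm:main}
and~\ref{thm:realizable} are due to \citet{kk2020}; see \citet{sun2020} for a
survey. The two proofs of Kawaguchi and Kaelbling are the only earlier proofs of
Theorem~\ref{thm:main} that we know. All three proofs begin with $a=0$, and all
use convexity. Table~\ref{tab:compare} lists what else each of them needs. The
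argument of \citet{liang2018}, for one output and a twice differentiable loss,
is the model for the middle row.

\begin{table}[ht]
\centering\small
\begin{tabular}{P{0.19\textwidth}P{0.29\textwidth}P{0.42\textwidth}}
\toprule
Proof & Using local minimality & Separating the inputs\\
\midrule
Kawaguchi and Kaelbling, Section~4
& The general PGB theorem, proved separately, and a check of its hypotheses
& A full-rank matrix of exponentials, whose existence is taken as known;
isolated zeros of an analytic determinant; solution of a linear system\\
\addlinespace
Kawaguchi and Kaelbling, Appendix~B
& An expansion with remainder under a joint perturbation of $a$ and $W$
& A power series; induction on its coefficients; a theorem on symmetric tensors
\citep{zhang2012}; multivariate polynomial interpolation\\
\addlinespace
This paper
& A derivative vanishes at an interior minimum
& Formula~\eqref{eq:delete}\\
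\bottomrule
\end{tabular}
\caption{Ingredients of the proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

The saving has two sources. First, both earlier proofs fix a competitor
$\theta'$ and represent $f(\cdot\,;\theta')-f(\cdot\,;\theta)$ on the data by
functions obtained from the added neurons. We show directly that each $c_x$ is
zero, so there is nothing to represent. Second, the operators $D_z$ act on an
arbitrarily small open set, in any dimension. We therefore need neither
analyticity nor a reduction to one dimension, and the tensor theorem has no role
left.

The ideas in the individual steps have precedents. \citet{liang2018} obtained
$a=0$ from the stationarity equations in $a$ and $b$. Step~1 is the
derivative-free form of their computation, and the motion that it uses is
described by \citet{kk2020} and \citet{sohl2019}. The observation in Step~2,
that nearby parameters with the same outputs are again local minima, is the core
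of the PGB condition \citep{khk2019,kk2020} and appears in work on linear
networks \citep{kawaguchi2016,laurent2018}. Identity~\eqref{eq:identity} is an
intermediate line in Appendix~B of \citet{kk2020}. Inactive units also certify
optimality in \citet{haeffele2015} and \citet{liang2019}, and
\citet[proof of Proposition~2]{ding2026} differentiate an analogous identity
twice to show that a certain Hessian term vanishes. Step~3 is a multivariate
form of the classical annihilator method for differential equations with
constant coefficients, and the linear independence that it proves is classical
too. Our contribution is to combine these steps into a direct proof of the full
theorem.

Finally, \citet{sohl2019} give a proof of a few lines for the objective
$L(\theta)\bigl(1+(ae^b-1)^2\bigr)+\lambda a^2$ under the assumption
$\min L=0$. That objective differs from $\tilde L$ and requires the optimal
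value to be known, so their argument does not prove Theorem~\ref{thm:main}.

\section{Conclusion}

In this paper, we derived the theorem of Kawaguchi and Kaelbling from a
rescaling, a first-order condition, and formula~\eqref{eq:delete}. The proof
also explains why the architecture is irrelevant. A switched-off exponential
neuron detects a nonzero gradient of the loss at any single input. A local
minimum can therefore exist only where the network already predicts optimally at
every training input.

\end{document}
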